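# The Price of Compression in Prox-LEAD: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized algorithm Prox-LEAD converges linearly with any unbiased compression operator. We ask how much it can compress before it slows down. To answer this, we determine its worst-case iteration complexity under the best constant parameters, up to absolute constants and on every network. Let $C$ be the relative variance of the compression, let $\omega=1+C$, and let $\kappa_f,\kappa_g$ be the condition numbers of the objective and the network. The complexity is

$$\kappa_f+\kappa_g\min\{\omega^3,\ \omega^{3/2}\kappa_f^{1/2},\ \omega\kappa_f\}.$$

Without a regularizer, it is $\kappa_f+\min\{\omega^{3/2}(\kappa_f\kappa_g)^{1/2},\ \omega(\kappa_f\kappa_g)^{2/3}\}$. The upper bounds improve the known ones by polynomial factors and extend to Loopless SVRG and SAGA. The lower bounds hold for all positive parameters. When $\kappa_f\ge\kappa_g$, compression is free exactly up to $\omega\asymp(\kappa_f/\kappa_g)^{1/3}$, and random sparsification reduces the total communication from order $\kappa_f$ to order $\kappa_f^{2/3}\kappa_g^{1/3}$.

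**Keywords:** decentralized algorithm, composite optimization, communication compression, mean-square stability, lower bound

## 1. Introduction

Compression helps a distributed algorithm only if the number of iterations grows more slowly than the messages shrink. We study this trade-off for Prox-LEAD (Li et al., 2021) and its smooth special case LEAD (Liu et al., 2021). On a connected network of $n\ge2$ nodes, they solve

$$\underset{\mathbf x\in\mathbb R^d}{\text{minimize}}\quad \frac1n\sum_{i=1}^n f_i(\mathbf x)+r(\mathbf x),\tag{1}$$

where the smooth, strongly convex function $f_i$ is known to node $i$ and the convex regularizer $r$ is shared. Li et al. (2021) prove the iteration complexity

$$\widetilde{\mathcal O}\big((1+C)(\kappa_f+\kappa_g)+\sqrt C(1+C)\kappa_f\kappa_g\big).\tag{2}$$

Random sparsification shortens messages by the factor $1+C$, so (2) certifies no saving for it. The bound also contains a product $\kappa_f\kappa_g$ that is absent without compression. Which of these losses belong to the algorithm, and how large can $C$ be before Prox-LEAD actually slows down?

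**Contribution.** With $\omega=1+C$, define

$$N_{\rm prox}=\kappa_f+\kappa_g\min\{\omega^3,\ \omega^{3/2}\kappa_f^{1/2},\ \omega\kappa_f\},\tag{3}$$

$$N_{\rm smooth}=\kappa_f+\min\{\omega^{3/2}(\kappa_f\kappa_g)^{1/2},\ \omega(\kappa_f\kappa_g)^{2/3}\}.\tag{4}$$

- We show that the unmodified algorithms need $\widetilde{\mathcal O}(N_{\rm prox})$ iterations in general and $\widetilde{\mathcal O}(N_{\rm smooth})$ iterations when $r=0$. Variance reduction adds only its usual additive term.
- We prove matching lower bounds for every mixing matrix and every choice of constant positive parameters. Thus all regimes in (3) and (4) occur, and the regularizer has a real cost.
- We identify one inequality in the parameters that governs linear mean-square convergence. It is sufficient with a small absolute constant and, for $C\ge8$, necessary with the constant $3$.
- We deduce that the largest compression level costing only a constant factor is $\omega\asymp\max\{1,(\kappa_f/\kappa_g)^{1/3}\}$.

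Sections 1.1 and 1.2 cover earlier work and notation. Section 2 states the algorithm and the main theorem, and Section 3 gives the regularity assumptions. Sections 4 and 5 prove the upper and lower bounds.

### 1.1 Related Work

Without compression, LEAD and Prox-LEAD reduce to NIDS (Li et al., 2019) and an instance of PUDA (Alghunaim et al., 2021). Their compression of differences comes from DIANA (Mishchenko et al., 2019). Liu et al. (2021) prove the bound $\widetilde{\mathcal O}((1+C)(\kappa_f+\kappa_g)+C\kappa_f\kappa_g)$ for LEAD. The bound for the related method LessBit (Kovalev et al., 2021) contains $\kappa_f\kappa_g$ even at $C=0$.

Two other analyses, both for $r=0$, are closest to ours. COLD (Zhang et al., 2021) coincides with LEAD when the averaging parameter $\alpha$ equals $1$. For $C<1$, it has the additive complexity $\widetilde{\mathcal O}(\kappa_f+(1-C)^{-2}(1-\lambda_2(\mathbf W))^{-1})$. CEDAS (Huang and Pu, 2023) adapts LEAD to diminishing stepsizes. Its nonconvex analysis uses a consensus stepsize of order $(1-\lambda_2(\mathbf W))/C^3$ for large $C$, so a cube already appears there in a sufficient condition. Both works control the compression error through successive differences of the iterates, as one of our three estimates does. We know of no earlier lower bound on the cost of compression in LEAD or Prox-LEAD, and no earlier analysis that gives the middle regime of (3).

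Alghunaim and Yuan (2026) improve the transient time of CEDAS by changing the algorithm. With a central server, He et al. (2023) determine when unbiased compression saves communication, and Condat et al. (2025) combine it with local training.

Several of our tools are borrowed. Lemma 3 refines the energy computation of Li et al. (2021). The primal-dual cross term follows Qu and Li (2019), and the discounted small-gain argument follows Nedić et al. (2017). The potential in Lemma 6 is in the spirit of Davis and Drusvyatskiy (2019) and Zhang and Luo (2020). Testing mean-square stability by the energy of an impulse response is classical (Willems and Blankenship, 1971).

### 1.2 Notation

Row $i$ of a matrix $\mathbf X\in\mathbb R^{n\times d}$ belongs to node $i$. We set $\mathbf F(\mathbf X)=\sum_if_i(\mathbf x_i)$ and $\mathbf R(\mathbf X)=\sum_ir(\mathbf x_i)$. The norm $\|\cdot\|$ is the Frobenius norm. For random matrices, we abbreviate

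$$(a,a')=\mathbb E\langle a,a'\rangle,\qquad |a|^2=(a,a),\qquad |a|_{\mathbf M}^2=(a,\mathbf Ma).$$

The pseudo-inverse of $\mathbf M$ is $\mathbf M^\dagger$, and $\lambda_{\min}(\mathbf M)$ is its smallest nonzero eigenvalue. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants, while $\widetilde{\mathcal O}$ also hides logarithms.

## 2. The Algorithm and Its Complexity

**Assumption 1 (Mixing matrix)** *The matrix $\mathbf W$ is symmetric and compatible with the network, $\mathbf W\mathbf 1=\mathbf 1$, and its other $n-1$ eigenvalues lie in $(-1,1)$.*

**Assumption 2 (Unbiased compression)** *Conditionally on its input $\mathbf A$ and on the past, the rowwise operator $\mathcal Q$ satisfies $\mathbb E\mathcal Q(\mathbf A)=\mathbf A$ and $\mathbb E\|\mathcal Q(\mathbf A)-\mathbf A\|^2\le C\|\mathbf A\|^2$.*

We write $\kappa_g=\lambda_{\max}(\mathbf I-\mathbf W)/\lambda_{\min}(\mathbf I-\mathbf W)$.

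---

**Algorithm 1** Prox-LEAD (Li et al., 2021), reindexed

**Input:** $\eta,\alpha,\gamma>0$ and $\mathbf V^0,\mathbf H^0,\mathbf D^0$ with $\mathbf 1^\top\mathbf D^0=\mathbf 0$. For $k=0,1,\dots$:

1. $\mathbf X^k=\mathbf{prox}_{\eta\mathbf R}(\mathbf V^k)$
2. $\mathbf Z^k=\mathbf X^k-\eta\mathbf G^k-\eta\mathbf D^k$, where $\mathbf G^k$ is a conditionally unbiased estimate of $\nabla\mathbf F(\mathbf X^k)$
3. $\hat{\mathbf Z}^k=\mathbf H^k+\mathcal Q(\mathbf Z^k-\mathbf H^k)$
4. $\mathbf H^{k+1}=(1-\alpha)\mathbf H^k+\alpha\hat{\mathbf Z}^k$
5. $\mathbf D^{k+1}=\mathbf D^k+\frac{\gamma}{2\eta}(\mathbf I-\mathbf W)\hat{\mathbf Z}^k$
6. $\mathbf V^{k+1}=\mathbf Z^k-\frac\gamma2(\mathbf I-\mathbf W)\hat{\mathbf Z}^k$

---

The nodes maintain $\mathbf W\mathbf H^k$ and transmit only the output of $\mathcal Q$. LEAD is the case $r=0$. Starting from a nonzero $\mathbf D^0$ is equivalent to starting from zero after adding $\langle\mathbf d_i^0,\mathbf x\rangle$ to each $f_i$, which leaves (1) unchanged.

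### 2.1 The Error Recursion

We use the normalized parameters

$$\theta=\eta\mu,\qquad \mathbf B=\tfrac\gamma2(\mathbf I-\mathbf W),\qquad b=\lambda_{\max}(\mathbf B),$$

where $\mu$ is the strong convexity constant. Let $\mathbf x^*$ solve (1), and set

$$\mathbf X^*=\mathbf 1(\mathbf x^*)^\top,\quad \mathbf Z^*=\mathbf X^*-\tfrac\eta n\mathbf 1\mathbf 1^\top\nabla\mathbf F(\mathbf X^*),\quad \mathbf D^*=-(\mathbf I-\tfrac1n\mathbf 1\mathbf 1^\top)\nabla\mathbf F(\mathbf X^*).$$

Let $x^k=\mathbf X^k-\mathbf X^*$ and $u^k=\eta(\mathbf D^k-\mathbf D^*)$. Let $v^k,z^k,\hat z^k,h^k$ be the differences between $\mathbf V^k,\mathbf Z^k,\hat{\mathbf Z}^k,\mathbf H^k$ and $\mathbf Z^*$. Since $\mathbf Z^*-\mathbf X^*\in\eta\,\partial\mathbf R(\mathbf X^*)$, the convex functions

$$\begin{aligned}\phi(x)&=\eta\big(\mathbf F(\mathbf X^*+x)-\mathbf F(\mathbf X^*)-\langle\nabla\mathbf F(\mathbf X^*),x\rangle\big),\\ \psi(x)&=\eta\big(\mathbf R(\mathbf X^*+x)-\mathbf R(\mathbf X^*)\big)-\langle\mathbf Z^*-\mathbf X^*,x\rangle\end{aligned}$$

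are nonnegative and vanish at zero. Put $g^k=\nabla\phi(x^k)$ and $s^k=v^k-x^k\in\partial\psi(x^k)$. The gradient noise is $\chi^k=\eta(\mathbf G^k-\nabla\mathbf F(\mathbf X^k))$, and the compression noise is $\xi^k=\hat z^k-z^k$.

We often omit the index $k$ and write $+$ for $k+1$. Algorithm 1 then reads

$$\begin{gathered}z=x-g-\chi-u,\qquad \hat z=z+\xi,\qquad |\xi|^2\le C|z-h|^2,\\ v^+=z-\mathbf B\hat z,\qquad u^+=u+\mathbf B\hat z,\qquad h^+=(1-\alpha)h+\alpha\hat z.\end{gathered}\tag{5}$$

The columns of $u$ remain in the range of $\mathbf B$. Each of $\chi^0,\xi^0,\chi^1,\xi^1,\dots$ is orthogonal to everything determined before it is drawn. We use both facts throughout.

### 2.2 The Main Result

For a given problem, compression operator, gradient oracle and choice of parameters, define

$$\rho_\infty=\sup_{\mathbf V^0,\mathbf H^0,\mathbf D^0}\ \limsup_{k\to\infty}\big(\mathbb E\|\mathbf X^k-\mathbf X^*\|^2\big)^{1/k}.$$

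Let $N=1/(1-\rho_\infty)$ if $\rho_\infty<1$, and $N=\infty$ otherwise. This is the usual coefficient of $\log(1/\epsilon)$ in the iteration complexity.

**Theorem 1 (Tight complexity)** *Fix $0<\mu\le L$, $C\ge0$, $d\ge3$ and any $\mathbf W$ satisfying Assumption 1. Let $\kappa_f=L/\mu$. With exact gradients,*

$$\inf_{\eta,\alpha,\gamma>0}\ \sup_{f_i,\,r,\,\mathcal Q}N\asymp N_{\rm prox},\qquad \inf_{\eta,\alpha,\gamma>0}\ \sup_{f_i,\,\mathcal Q;\ r=0}N\asymp N_{\rm smooth},$$

*where the suprema are subject to Assumptions 2 and 3.*

The theorem follows from Corollary 8 and Theorem 11. Table 1 lists the regimes of the composite case.

| Compression level | A rate-optimal order of $b$ | Order of $N_{\rm prox}$ |
|---|---|---|
| $\omega\le\kappa_f^{1/3}$ | $\omega^{-3}$ | $\kappa_f+\omega^3\kappa_g$ |
| $\kappa_f^{1/3}\le\omega\le\kappa_f$ | $\omega^{-3/2}\kappa_f^{-1/2}$ | $\omega^{3/2}\kappa_f^{1/2}\kappa_g$ |
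| $\omega\ge\kappa_f$ | $(\omega\kappa_f)^{-1}$ | $\omega\kappa_f\kappa_g$ |

Table 1: The three regimes of Prox-LEAD, with $\eta\asymp1/L$ and $\alpha=1/\omega$.

## 3. Assumptions on Regularity

**Assumption 3 (Objective)** *Each $f_i$ is $\mu$-strongly convex and $L$-smooth. The function $r$ is proper, closed and convex.*

We treat several gradient oracles at once through a condition of the type used by Gorbunov et al. (2020).

**Assumption 4 (Gradient oracle)** *There are $p\in(0,1]$ and numbers $\sigma_k\ge0$ such that*

$$|\chi^k|^2\le\tfrac14\big(\mathbb E\phi(x^k)+\sigma_k\big),\qquad \sigma_{k+1}=(1-p)\sigma_k+p\,\mathbb E\phi(x^k).\tag{6}$$

**Remark 2** Exact gradients satisfy (6) with $p=1$ and $\sigma_0=0$. Now let $f_i=\frac1m\sum_jf_{ij}$, with each $f_{ij}$ convex and $L$-smooth. Loopless SVRG and SAGA draw a uniform index $l$ and return

$$\nabla f_{il}(\mathbf x_i)-\nabla f_{il}(\tilde{\mathbf x}_{il})+\frac1m\sum_j\nabla f_{ij}(\tilde{\mathbf x}_{ij}).$$

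Each reference point $\tilde{\mathbf x}_{ij}$ is then replaced by $\mathbf x_i$ with probability $p$, where $p=1/m$ for SAGA. With $\mathrm V$ denoting the Bregman distance, the variance at node $i$ is at most

$$\frac1m\sum_j\|\nabla f_{ij}(\mathbf x_i)-\nabla f_{ij}(\tilde{\mathbf x}_{ij})\|^2\le\frac{4L}m\sum_j\big(\mathrm V_{f_{ij}}(\mathbf x_i,\mathbf x^*)+\mathrm V_{f_{ij}}(\tilde{\mathbf x}_{ij},\mathbf x^*)\big).$$

Hence (6) holds for $\eta\le1/(16L)$ with $\sigma_k=\frac\eta m\sum_{i,j}\mathbb E\mathrm V_{f_{ij}}(\tilde{\mathbf x}^k_{ij},\mathbf x^*)$.

## 4. Convergence Analysis

We first bound the iterates by the compression noise. Section 4.1 bounds the noise by the iterates, and Section 4.2 combines the two. Throughout this section, Assumptions 1–4 hold and

$$\eta\le1/L,\qquad\alpha\le1/\omega,\qquad b\le1/2.\tag{7}$$

All second moments are finite by induction. Let $t=\eta L$ if $r=0$, and $t=1$ otherwise, so that $\theta\le t\le1$. Define the energy and the dissipation by

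$$\mathcal E_k=|v|^2+|u|_{\mathbf B^\dagger}^2+\frac{\sigma_k}{2p},\qquad \mathcal D_k=|s|^2+(s,x)+(g,x)+|u|^2+\tfrac12|z|_{\mathbf B}^2+\sigma_k.$$

Strong convexity, cocoercivity and the subgradient inequality give

$$\theta|x|^2\le(g,x),\quad|g|^2\le\eta L\,(g,x),\quad0\le\mathbb E\phi(x)\le(g,x),\quad0\le\mathbb E\psi(x)\le(s,x).\tag{8}$$

In particular, $|x-g|^2\le|x|^2-(g,x)$, $|x|\le|v|$ and $|\chi|^2\le\mathcal D/4$. Expanding with (5), and using $s=0$ when $r=0$, we obtain

$$\begin{gathered}\theta|v|^2\le2|s|^2+2(g,x),\qquad\theta|v-\chi|^2\le3\mathcal D,\qquad\theta|z|^2\le3\mathcal D,\qquad|s+g|^2\le2t\mathcal D,\\|z-x|^2\le3\mathcal D,\qquad|z-v|^2\le4\mathcal D,\qquad|\mathbf B\hat z|^2\le2b\mathcal D+b^2|\xi|^2.\end{gathered}\tag{9}$$

**Lemma 3 (Energy dissipation)** $\ \mathcal E_{k+1}\le\mathcal E_k-\frac14\mathcal D_k+2b|\xi^k|^2$.

**Proof** By (5),

$$|v^+|^2+|u^+|_{\mathbf B^\dagger}^2=|z+u|^2-|u|^2+|u|_{\mathbf B^\dagger}^2-|z|_{\mathbf B-\mathbf B^2}^2+|\xi|_{\mathbf B+\mathbf B^2}^2.$$

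Here $\mathbf B-\mathbf B^2\succeq\mathbf B/2$, and

$$|z+u|^2=|x-g|^2+|\chi|^2\le|v|^2-|s|^2-2(s,x)-(g,x)+|\chi|^2.$$

By (6) and (8), $(\sigma_{k+1}-\sigma_k)/(2p)\le\frac12(g,x)-\frac12\sigma_k$. Adding these relations gives $\mathcal E_{k+1}\le\mathcal E_k-\frac12\mathcal D_k+|\chi|^2+2b|\xi|^2$. The claim follows from $|\chi|^2\le\mathcal D_k/4$. ∎

Set

$$\tau=\min\Big\{\theta,\ \alpha,\ p,\ \frac b{t\kappa_g}\Big\},\qquad\rho=1-\frac\tau{200}.$$

Fix $K\ge1$. For a real sequence $(a_k)$, write $[a]=\sum_{k=0}^{K-1}\rho^{K-1-k}a_k$. These sums telescope:

$$[a^+-\rho a]=a_K-\rho^Ka_0.\tag{10}$$

We collect the initial error and the accumulated noise in

$$\mathcal I=\alpha^{-1}\rho^K(\mathcal E_0+|h^0|^2),\qquad\mathcal M=b\,[|\xi|^2]+\mathcal I.$$

**Lemma 4 (From noise to iterates)** *We have*

$$\mathcal E_K\le3\mathcal M,\qquad[\mathcal D]\le16\mathcal M,\qquad\tau[\mathcal E]\le320\mathcal M,\qquad[|\mathbf B\hat z|^2]\le33b\mathcal M.$$

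**Proof** Let $\Xi_k=(u,\mathbf B^\dagger v)+\frac12|u|_{\mathbf B^\dagger}^2$. Since $v^+=v-\chi-(s+g)-u^+$,

$$\begin{aligned}\Xi_{k+1}&=(u^+,\mathbf B^\dagger(v-\chi))-(u^+,\mathbf B^\dagger(s+g))-\tfrac12|u^+|_{\mathbf B^\dagger}^2\\&\le(u,\mathbf B^\dagger v)+|z|\,|v-\chi|+\tfrac12|s+g|_{\mathbf B^\dagger}^2\\&\le\Xi_k-\tfrac12|u|_{\mathbf B^\dagger}^2+\Big(\frac3\theta+\frac{t\kappa_g}b\Big)\mathcal D_k.\end{aligned}$$

The last step uses (9) and $\lambda_{\min}(\mathbf B)=b/\kappa_g$. By (9), we also have $\frac\tau2(|v|^2+\frac{\sigma_k}{2p})\le\mathcal D_k$. Therefore

$$\tau\Xi_{k+1}\le\tau\Xi_k-\tfrac\tau2\mathcal E_k+5\mathcal D_k.$$

Since $\tau^2\le\theta b/(t\kappa_g)\le b/\kappa_g$, the Cauchy–Schwarz inequality gives $-\mathcal E_k\le\tau\Xi_k\le\mathcal E_k$. Thus $\Phi_k=\mathcal E_k+\tau\Xi_k/40$ lies between $\frac{39}{40}\mathcal E_k$ and $\frac{41}{40}\mathcal E_k$. Combining these facts with Lemma 3 yields

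$$\Phi_{k+1}\le\rho\Phi_k-\tfrac18\mathcal D_k-\tfrac\tau{160}\mathcal E_k+2b|\xi^k|^2.$$

By (10), $\Phi_K+\frac18[\mathcal D]+\frac\tau{160}[\mathcal E]\le2\mathcal M$. This proves the first three bounds. The fourth follows from (9). ∎

### 4.1 The Compression Error

The next lemma shows that the noise is small whenever $z$ stays close to some slowly moving sequence. The algorithm does not need to know that sequence.

**Lemma 5 (Comparison sequence)** *Let $w^k$ be square-integrable and determined before the $k$-th compression, with $|w^0|\le|v^0|$. Then*

$$[|\xi|^2]\le18C\big([|z-w|^2]+\alpha^{-2}[|w^+-w|^2]+\mathcal I\big).$$

**Proof** We have

$$|h^+-w|^2=(1-\alpha)|h-w|^2+\alpha|z-w|^2-\alpha(1-\alpha)|z-h|^2+\alpha^2|\xi|^2.$$

The last two terms have a nonpositive sum because $\alpha C\le1-\alpha$. Young's inequality now gives

$$\begin{aligned}|h^+-w^+|^2&\le\frac{|h^+-w|^2}{1-\alpha/2}+\frac2\alpha|w^+-w|^2\\&\le\Big(1-\frac\alpha2\Big)|h-w|^2+2\alpha|z-w|^2+\frac2\alpha|w^+-w|^2.\end{aligned}$$

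Since $\rho\ge1-\alpha/4$, identity (10) implies

$$[|h-w|^2]\le8[|z-w|^2]+8\alpha^{-2}[|w^+-w|^2]+8\mathcal I.$$

To finish, use $|\xi|^2\le2C|z-w|^2+2C|h-w|^2$. ∎

The choices $w=v$ and $w=0$ give the first and last rows of Table 1. For the middle row, we use the moving average

$$y^0=x^0,\qquad y^{k+1}=(1-\alpha)y^k+\alpha x^k.$$

**Lemma 6 (Distance to the moving average)**

$$[|z-y|^2]\lesssim\Big(\frac1\alpha+\frac b{\theta\alpha^2}\Big)\mathcal M.$$

**Proof** Let $P=\phi+\psi$ and $P_k=P+\langle u^k,\cdot\rangle$, so that $s+g+u\in\partial P_k(x)$.

**Size of the average.** For a nonnegative convex function $\varphi$, we have $\varphi(y^+)\le(1-\alpha)\varphi(y)+\alpha\varphi(x)$. Identity (10) then gives

$$[\mathbb E\varphi(y)]\le2[\mathbb E\varphi(x)]+2\alpha^{-1}\rho^K\mathbb E\varphi(x^0).$$

Apply this to $\varphi=P$ and $\varphi=\|\cdot\|^2$. Note that $\mathbb EP(x)\le(s+g,x)\le\min\{\mathcal D,|v|^2\}$ and $|y^+|^2\le|y|^2+|x|^2$. By (8) and Lemma 4,

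$$[\mathbb EP(y)]\lesssim\mathcal M,\qquad[|y|^2]+[|y^+|^2]\lesssim\mathcal M/\theta.\tag{11}$$

**A second potential.** Put $\mathrm{gap}_k=\mathbb E\big(P_k(x)-P_k(y)\big)$. Expanding $z-y$ and $v-y$ around $x-y$ gives

$$\begin{aligned}|z-y|^2&=|v-y|^2-|s|^2-2(s+g+u,x-y)+|z-x|^2\\&\le|v-y|^2-2\,\mathrm{gap}_k+3\mathcal D.\end{aligned}$$

Next, $v^+-y^+=(1-\alpha)(z-y)+\alpha(z-x-\mathbf B\hat z/\alpha)$. Convexity of the squared norm, (9) and the preceding inequality imply

$$|v^+-y^+|^2\le|v-y|^2-2\,\mathrm{gap}_k-\alpha|z-y|^2+9\mathcal D+\tfrac2\alpha|\mathbf B\hat z|^2.$$

Since $P_k$ is convex and $y^+$ is determined before $\xi$ is drawn,

$$\mathbb EP_{k+1}(y^+)\le\mathbb EP_k(y)+\alpha\,\mathrm{gap}_k+(\mathbf Bz,y^+).$$

The gap cancels in the potential $\Psi_k=\alpha|v-y|^2+2\,\mathbb EP_k(y)$:

$$\Psi_{k+1}\le\Psi_k-\alpha^2|z-y|^2+9\alpha\mathcal D+2|\mathbf B\hat z|^2+b|z|^2+b|y^+|^2.\tag{12}$$

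**Discounting.** We have $|u|^2\le b|u|_{\mathbf B^\dagger}^2$, and hence $2\tau(u,y)\le\tau^2\mathcal E+b|y|^2$. Using $\tau\le\alpha$ and $|v-y|^2\le2|z-y|^2+8\mathcal D$, we get

$$\tau\Psi_k\le2\alpha^2|z-y|^2+8\alpha^2\mathcal D+2\alpha\,\mathbb EP(y)+\alpha\tau\mathcal E+b|y|^2.$$

Write $\Psi_k=\rho\Psi_k+\tau\Psi_k/200$ in (12), insert this bound and sum with (10). By (9), (11) and Lemma 4,

$$0.99\,\alpha^2[|z-y|^2]\le\rho^K\Psi_0-\Psi_K+c\,(\alpha+b/\theta)\mathcal M$$

for an absolute constant $c$.

It remains to bound the endpoints. We have $\Psi_0\le|s^0|^2+2|v^0|^2+|u^0|^2+|x^0|^2\le3\mathcal E_0$, so $\rho^K\Psi_0\le3\alpha\mathcal M$. Strong convexity gives

$$\Psi_K\ge\theta|y^K|^2-2|u^K|\,|y^K|\ge-|u^K|^2/\theta\ge-3b\mathcal M/\theta.$$

Dividing by $\alpha^2$ completes the proof. ∎

### 4.2 Linear Convergence

**Theorem 7 (Sufficient condition)** *There is an absolute constant $c_0\in(0,\frac12]$ with the following property. Suppose that Assumptions 1–4 and (7) hold, and that*

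$$Cb^2\le c_0\,(\theta b+\alpha^2b+\theta\alpha^2).\tag{13}$$

*Then, for every $K\ge1$,*

$$\mathbb E\|\mathbf X^K-\mathbf X^*\|^2\le\frac6\alpha\Big(1-\frac\tau{200}\Big)^K\big(\mathcal E_0+|h^0|^2\big).$$

**Proof** Apply Lemma 5 three times, estimating its right side by (9) and Lemma 4.

- With $w=0$, we get $[|\xi|^2]\lesssim C\theta^{-1}\mathcal M$.
- With $w=v$, we have $|v^+-v|^2\le8\mathcal D+2|\mathbf B\hat z|^2$. Hence $[|\xi|^2]\lesssim C\alpha^{-2}\mathcal M$.
- With $w=y$, we have $\alpha^{-2}|y^+-y|^2=|x-y|^2\le2|z-y|^2+6\mathcal D$. Lemma 6 gives $[|\xi|^2]\lesssim C(\alpha^{-1}+b\theta^{-1}\alpha^{-2})\mathcal M$.

Thus $\mathcal M\le c_1A\mathcal M+\mathcal I$, where $c_1$ is absolute and

$$A=\min\Big\{\frac{Cb}\theta,\ \frac{Cb}{\alpha^2},\ \frac{Cb}\alpha+\frac{Cb^2}{\theta\alpha^2}\Big\}.$$

By (13), one of $Cb/\theta$, $Cb/\alpha^2$ and $Cb^2/(\theta\alpha^2)$ is at most $3c_0$. The third is the product of $Cb/\theta$ and $b/\alpha^2$. So in the third case, either $Cb/\theta\le\sqrt{3c_0}$, or $Cb/\alpha\le b/\alpha^2\le\sqrt{3c_0}$, where we used $C\alpha\le1$. In every case $A\le3c_0+\sqrt{3c_0}$.

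Choose $c_0$ so that $c_1(3c_0+\sqrt{3c_0})\le1/2$. Then $\mathcal M\le2\mathcal I$, and Lemma 4 gives $|x^K|^2\le\mathcal E_K\le6\mathcal I$. ∎

Define

$$\bar b(\theta)=\max\{\omega^{-3},\ \theta^{1/2}\omega^{-3/2},\ \theta\omega^{-1}\}.$$

**Corollary 8 (Upper bounds)** *Suppose that Assumptions 1–3 hold, and use any oracle from Remark 2. Take $\alpha=1/\omega$ and choose $\gamma$ so that $b=c_0\bar b(\theta)$. Then Theorem 7 applies in both of the following cases.*

- *With $\eta=1/(16L)$, we have $1/\tau\lesssim N_{\rm prox}+p^{-1}$.*
- *With $r=0$ and $\eta=1/(16\mu N_{\rm smooth})$, we have $1/\tau\lesssim N_{\rm smooth}+p^{-1}$.*

**Proof**

**Parameter feasibility.** In both cases $\eta\le1/(16L)$ and $\bar b(\theta)\le1$, so (6) and (7) hold. According to which term attains $\bar b(\theta)$, the quantity $Cb^2$ is at most $c_0\alpha^2b$, $c_0\theta\alpha^2$ or $c_0\theta b$. This proves (13).

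**Complexity.** The terms $1/\theta$, $1/\alpha$ and $1/p$ satisfy the stated bounds. In the first case, $t\kappa_g/b\lesssim\kappa_g/\bar b(1/\kappa_f)\le N_{\rm prox}$. In the second, $t=\kappa_f\theta$, and

$$\frac{t\kappa_g}b\lesssim\kappa_f\kappa_g\min\big\{\omega^{3/2}N_{\rm smooth}^{-1/2},\ \omega^3N_{\rm smooth}^{-1}\big\}\le N_{\rm smooth}.$$

The last inequality holds because $N_{\rm smooth}$ is at least one of $\omega(\kappa_f\kappa_g)^{2/3}$ and $\omega^{3/2}(\kappa_f\kappa_g)^{1/2}$. ∎

## 5. Lower Bounds

In this section $\eta,\alpha,\gamma$ are arbitrary positive numbers. The gradient oracle is any conditionally unbiased oracle with finite second moments. Write $\mathbf x(j)$ for the $j$-th coordinate of $\mathbf x$, and let

$$f_i(\mathbf x)=\frac\mu2\|\mathbf x\|^2+\frac{L-\mu}2\mathbf x(2)^2\quad\text{for all }i.$$

The *smooth instance* has $r=0$. The *composite instance* has $r(\mathbf x)=\frac\nu2\mathbf x(3)^2$ with $\nu=\mu N_{\rm prox}$. Neither depends on the parameters of the algorithm.

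The compression operator keeps each coordinate with probability $1/\omega$ and multiplies the kept coordinates by $\omega$, using fresh randomness at every iteration. It satisfies Assumption 2 with equality. We call it the *common sparsifier* if all nodes use the same mask, and the *independent sparsifier* if their masks are independent.

Fix a coordinate, and project (5) onto a unit eigenvector of $\mathbf B$ with eigenvalue $\lambda$. Keeping the same letters for the resulting scalars and setting $\beta=1-\lambda$, we obtain

$$z=qv-u-\chi,\quad v^+=\beta z-\lambda\xi,\quad u^+=u+\lambda(z+\xi),\quad h^+=(1-\alpha)h+\alpha(z+\xi).\tag{14}$$

In coordinates 1 and 2 we have $x=v$, with $q=1-\theta$ and $q=1-\eta L$, respectively. In coordinate 3 of the composite instance, $x=v/(1+\eta\nu)$ and $q=(1-\theta)/(1+\eta\nu)$. The mean of $(v,u)$ evolves by the matrix $\begin{pmatrix}\beta q&-\beta\\\lambda q&\beta\end{pmatrix}$, whose characteristic polynomial is

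$$\Delta(\zeta)=\zeta^2-\beta(1+q)\zeta+\beta q.$$

**Lemma 9 (Mean dynamics)** *Suppose that $N<\infty$. In every coordinate, $|q|<1$, and for every eigenvalue $\lambda>0$ the roots of $\Delta$ lie in the open unit disc. Moreover,*

$$\frac1{2N}\le\theta<\frac2{\kappa_f},\qquad b<4,\qquad1-q\le\frac{4Nb}{\kappa_g}.$$

**Proof** By Jensen's inequality, the mean of $v^k$ has asymptotic rate at most $\sqrt{\rho_\infty}\le1-1/(2N)$ from every starting point. For $\lambda=0$ we have $u=0$, so $|q|\le1-1/(2N)$. Coordinates 1 and 2 give the two bounds on $\theta$.

Let $\lambda>0$. If $\beta=0$, both roots vanish. Otherwise every eigenvector of the mean matrix has a nonzero $v$-component. Starting from its real or imaginary part shows that the roots satisfy $|\zeta_j|\le1-1/(2N)$. Hence $|\beta|\le|\zeta_1+\zeta_2|+|\zeta_1\zeta_2|<3$, which gives $b<4$. Finally,

$$\frac{1-q+\lambda(1+q)}\lambda=\frac{\Delta'(1)}{\Delta(1)}=\frac1{1-\zeta_1}+\frac1{1-\zeta_2}\le4N.$$

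Take $\lambda=b/\kappa_g$. ∎

### 5.1 Amplification of the Compression Noise

We now work in coordinate 1, so $q=1-\theta$. Let $e=z-h$ be the input of the compressor. Taking generating functions in (14), with zero initial state and $\chi=0$, gives

$$z+\xi=T\xi,\qquad e+\xi=S\xi,\qquad T(\zeta)=\frac{(\zeta-1)(\zeta-q)}{\Delta(\zeta)},\qquad S(\zeta)=\frac{\zeta-1}{\zeta-1+\alpha}\,T(\zeta).$$

Expand $S=1+\sum_{k\ge1}S_k(\lambda)\zeta^{-k}$. The coefficients are polynomials in $\lambda$, and $S_1=-\alpha-\lambda(1+q)$. One unit of compression noise contributes

$$\Gamma(\lambda)=\sum_{k\ge1}S_k(\lambda)^2\in[0,\infty]$$

to the sum of the future squared inputs.

**Lemma 10 (Noise gain)** *Suppose that $|q|<1$, $\lambda>0$, and the roots of $\Delta$ lie in the open unit disc. If $\alpha<1$, then*

$$\Gamma(\lambda)=\frac\alpha{2-\alpha}+\frac{\Gamma_0(2\bar\lambda+\alpha\lambda)+\alpha\lambda(1+2\alpha q)}{(2-\alpha)(\bar\lambda+\beta q\alpha^2)},\tag{15}$$

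*where*

$$\bar\lambda=\lambda+\beta\alpha\theta,\qquad\Gamma_0=\frac\lambda{2(\theta+q\lambda)}\Big(1+\frac{\lambda(1+2q)^2}{\Delta(-1)}\Big).$$

*For any $\alpha>0$, if $C'\ge8$ and $C'\Gamma(\lambda)<1$, then*

$$\alpha<\frac2{1+C'},\qquad\lambda\le1,\qquad C'\lambda^2\le3(\theta\lambda+\alpha^2\lambda+\theta\alpha^2).\tag{16}$$

**Proof**

**The formula.** Write $T=\sum_{k\ge0}T_k\zeta^{-k}$ and $a_j=a_{-j}=\sum_kT_kT_{k+j}$. We have $T_0=1$ and $T_1=-\lambda(1+q)$. Multiply the recursion for $T_k$ by $T_{k-j}$ and sum over $k$. This gives

$$a_j-\beta(1+q)a_{j-1}+\beta qa_{j-2}=\begin{cases}-(1+q)(1+q\lambda),&j=1,\\q,&j=2,\\0,&j\ge3.\end{cases}$$

The equations for $j\ge2$ imply

$$U(\zeta):=\sum_{j\ge1}a_j\zeta^{j-1}=\frac{a_1+q(1-\beta a_0)\zeta}{1-\beta(1+q)\zeta+\beta q\zeta^2}.$$

Since $a_0+2U(1)=T(1)^2=0$, we have $a_1+q(1-\beta a_0)=-\lambda a_0/2$. Eliminating $a_1$ from the equation for $j=1$ yields

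$$\tfrac12(1-\beta q)\Delta(-1)\,a_0=1-q^2+\lambda q(1+2q),$$

which rearranges to $a_0=1+\Gamma_0$.

The filter $(\zeta-1)/(\zeta-1+\alpha)$ has autocorrelation $2/(2-\alpha)$ at lag $0$ and $-\alpha(1-\alpha)^{j-1}/(2-\alpha)$ at lags $\pm j$, $j\ge1$. Therefore

$$1+\Gamma=\frac2{2-\alpha}\big(a_0-\alpha U(1-\alpha)\big),\qquad U(1-\alpha)=-\frac{\lambda a_0/2+\alpha q(1-\beta a_0)}{\bar\lambda+\beta q\alpha^2}.$$

Substitution gives (15).

**The consequences.** From $\alpha^2\le S_1^2\le\Gamma<1/8$ we get $\alpha<1/2$. Thus (15) applies, $1+2\alpha q>0$ and $\alpha\theta<1$. It follows that

$$\bar\lambda=(1-\alpha\theta)\lambda+\alpha\theta\ge\lambda':=\min\{\lambda,1\}.$$

The location of the roots gives $\Delta(-1)>0$ and $|\beta q|<1$. It also gives

$$0<1-\beta q=\theta+q\lambda\le\theta+\lambda,\qquad0<(1-\alpha)^2\Delta\big(\tfrac1{1-\alpha}\big)=\bar\lambda+\beta q\alpha^2\le\bar\lambda+\alpha^2.$$

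Hence

$$\Gamma\ge\frac\alpha{2-\alpha}+\frac\lambda{2(\theta+\lambda)}\cdot\frac{\lambda'}{\lambda'+\alpha^2}.$$

The first term gives $\alpha<2/(1+C')$. If $\lambda>1$, the second term is at least $\frac16\cdot\frac45>\frac18$, which is impossible. So $\lambda'=\lambda$, and

$$(C'-2)\lambda^2<2(\theta\lambda+\alpha^2\lambda+\theta\alpha^2).$$

Since $C'-2\ge3C'/4$, this proves (16). ∎

### 5.2 The Matching Complexity

**Theorem 11 (Lower bounds)** *Let $\mathbf W$ satisfy Assumption 1, and let $\eta,\alpha,\gamma>0$.*

*(i) With the common sparsifier and $C\ge8$, if $N<\infty$ on either instance, then $\eta<2/L$, $\alpha<2/\omega$, $b\le1$ and*

$$Cb^2\le3(\theta b+\alpha^2b+\theta\alpha^2).$$

*(ii) With the common sparsifier and any $C\ge0$, we have $N\gtrsim N_{\rm smooth}$ on the smooth instance and $N\gtrsim N_{\rm prox}$ on the composite instance.*

*(iii) With the independent sparsifier, (ii) holds with constants depending only on*

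$$\delta=\frac{\operatorname{tr}(\mathbf I-\mathbf W)}{n\,\lambda_{\max}(\mathbf I-\mathbf W)}.$$

If $\mathbf W$ has nonnegative entries and a constant diagonal, Gershgorin's theorem gives $\delta\ge1/2$. The constants in (iii) are then absolute.

**Proof** We may assume that $N<\infty$.

**Part (i).** Let $C>0$, and consider (14) in coordinate 1 with $\lambda=b$. Choose $h^0$ so that $\mathbb Ee^0\ne0$. Because the mask is common, $\mathbb E(\xi^k)^2=C\,\mathbb E(e^k)^2$. In particular, $\mathbb E(v^{k+1})^2\ge b^2C\,\mathbb E(e^k)^2$. Thus $\Sigma=\sum_k\mathbb E(e^k)^2$ is finite and positive.

By linearity, $e^k$ is the sum of its mean, a deterministic linear combination of $\chi^0,\dots,\chi^k$, and $\sum_{j<k}S_{k-j}\xi^j$. All these terms are orthogonal. Summing second moments over $k$ gives $\Sigma\ge(\mathbb Ee^0)^2+C\,\Gamma(b)\Sigma$. Therefore

$$C\,\Gamma(b)<1.\tag{17}$$

For $C\ge8$, Lemmas 9 and 10 prove (i).

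**Part (ii).** For $C\ge8$, part (i) gives $\alpha<2/\omega$ and $b\le\max\{9\theta/C,\ 9\alpha^2/C,\ 3\alpha\sqrt{\theta/C}\}$. For $C<8$, Lemma 9 gives $b<4\lesssim\omega^{-3}$. In both cases,

$$b\lesssim\bar b(\theta).\tag{18}$$

Lemma 9 also gives $N>\kappa_f/4$.

Consider the composite instance. If $\eta\nu<1$, then $\theta<1/N_{\rm prox}$, so $N\ge N_{\rm prox}/2$. Otherwise $q\le1/2$ in coordinate 3. Lemma 9 and (18), with $\theta<2/\kappa_f$, then imply

$$N\ge\frac{\kappa_g}{8b}\gtrsim\frac{\kappa_g}{\bar b(1/\kappa_f)}=N_{\rm prox}-\kappa_f.$$

On the smooth instance, coordinate 2 has $1-q=\kappa_f\theta$. Using (18) and $\theta\ge1/(2N)$, we get

$$N\ge\frac{\kappa_f\kappa_g\theta}{4b}\gtrsim\kappa_f\kappa_g\min\{\omega^3N^{-1},\ \omega^{3/2}N^{-1/2},\ \omega\}.$$

The three cases give $N\gtrsim\omega^{3/2}(\kappa_f\kappa_g)^{1/2}$, $N\gtrsim\omega(\kappa_f\kappa_g)^{2/3}$ and $N\gtrsim\omega\kappa_f\kappa_g$. The third implies the second. Together with $N>\kappa_f/4$, these bounds prove (ii).

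**Part (iii).** Only (18) needs a new proof. Put $C'=\delta C/2$. If $C'<8$, then $b<4\lesssim\delta^{-3}\omega^{-3}$.

Otherwise, work in coordinate 1 without projecting. Choose $h^0$ so that $\mathbb Ee_i^0\ne0$ at every node. Independence of the masks gives

$$\mathbb E\|v^{k+1}\|^2\ge C\sum_i(\mathbf B_{ii})^2\,\mathbb E(e_i^k)^2.$$

Every $\mathbf B_{ii}$ is positive by Assumption 1, so each $\Sigma_i=\sum_k\mathbb E(e_i^k)^2$ is finite and positive. Define the symmetric matrix $M_{ij}=\sum_{k\ge1}(S_k(\mathbf B)_{ij})^2$. The orthogonality argument of part (i) gives $\Sigma_i>C\sum_jM_{ij}\Sigma_j$. Divide by $\Sigma_i$, sum over $i$, and use $\Sigma_i/\Sigma_j+\Sigma_j/\Sigma_i\ge2$. We obtain

$$n>C\sum_{i,j}M_{ij}=C\sum_{i=1}^n\Gamma(\lambda_i(\mathbf B)).$$

Since $\operatorname{tr}\mathbf B=\delta nb$, at least $\delta n/2$ eigenvalues are at least $\delta b/2$. One of them satisfies $C'\Gamma(\lambda)<1$. By (16), $b\le2\lambda/\delta\lesssim\delta^{-4}\bar b(\theta)$. The rest of part (ii) applies unchanged. ∎

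**Remark 12** Conditions (15) and (17) can test a specific tuning. The experiments of Li et al. (2021) use $\alpha=1/2$ and $\gamma=1$ on an eight-node ring with weights $1/3$. There $b=2/3$, and $\Gamma(b)\to35/9$ as $\theta\to0$. A common sparsifier that keeps three quarters of the coordinates has $C=1/3$. It therefore already destroys linear mean-square convergence on our instances when $\theta$ is small. Those experiments use a different operator and objective, so there is no contradiction.

### 5.3 Consequences and Connection with Existing Bounds

**Corollary 13 (The range of free compression)** *Let $\bar N(\omega)$ denote either (3) or (4), and let $\omega_*=\max\{1,(\kappa_f/\kappa_g)^{1/3}\}$. Then*

$$\bar N(1)\le\bar N(\omega)\le2\bar N(1)\quad\text{for }\omega\le\omega_*,\qquad\bar N(\omega)\ge\frac\omega{2\omega_*}\bar N(1)\quad\text{for }\omega\ge\omega_*.$$

**Proof** Write $\bar N(\omega)=\kappa_f+J(\omega)$. The ratio $J(\omega)/\omega$ is nondecreasing. If $\kappa_f\ge\kappa_g$, substitution gives $J(\omega_*)=\kappa_f$ for both formulas. If $\kappa_f<\kappa_g$, then $\omega_*=1$ and $J(1)\ge\kappa_f$. The claims follow in each case. ∎

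A sparsified message contains $d/\omega$ numbers on average. For $\kappa_f\ge\kappa_g$ and the common sparsifier, the smallest worst-case communication per node therefore has the following coefficient of $\log(1/\epsilon)$:

$$\min_{\omega\ge1}\frac d\omega\bar N(\omega)\asymp d\,\kappa_f^{2/3}\kappa_g^{1/3}.$$

Without compression, this coefficient is of order $d\kappa_f$. The earlier bounds for LEAD and Prox-LEAD show no such gain. Table 2 compares the iteration complexities.

| Analysis | Regularizer | Range of $C$ | Complexity |
|---|---|---|---|
| Liu et al. (2021) | no | all | $\widetilde{\mathcal O}(\omega(\kappa_f+\kappa_g)+C\kappa_f\kappa_g)$ |
| Zhang et al. (2021) | no | $C<1$ | $\widetilde{\mathcal O}(\kappa_f+(1-C)^{-2}(1-\lambda_2(\mathbf W))^{-1})$ |
| Li et al. (2021) | yes | all | $\widetilde{\mathcal O}(\omega(\kappa_f+\kappa_g)+\sqrt C\,\omega\kappa_f\kappa_g)$ |
| **Theorem 1** | no | all | $N_{\rm smooth}$, tight |
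| **Theorem 1** | yes | all | $N_{\rm prox}$, tight |

Table 2: Bounds for Algorithm 1 with exact gradients.

Our lower bounds concern Algorithm 1 with constant parameters and the mean-square criterion. Other methods use only $\widetilde{\mathcal O}(\sqrt{\kappa_f\kappa_g})$ uncompressed rounds, through acceleration (Scaman et al., 2017) or, for $\kappa_f\ge\kappa_g$, by skipping communication (Mishchenko et al., 2022). Sparsification takes Prox-LEAD two thirds of the way to that cost on a logarithmic scale, and no constant tuning takes it further.

## 6. Conclusion

We determined the worst-case complexities of Prox-LEAD and LEAD on every network and at every compression level. The product $\kappa_f\kappa_g$ in the earlier bounds disappears under moderate compression. In the composite case it becomes unavoidable once $1+C$ reaches $\kappa_f$. For ill-conditioned objectives, the obstruction is cubic in $1+C$, so compression is free up to the cube root of $\kappa_f/\kappa_g$. Whether time-varying parameters can pass this threshold remains open.

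## References

- S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed. Decentralized proximal gradient algorithms with linear convergence rates. *IEEE Trans. Automatic Control*, 2021.
- S. A. Alghunaim and K. Yuan. CED-EF: Compressed exact diffusion with error feedback for multi-agent learning. arXiv:2608.23013, 2026.
- L. Condat, A. Maranjyan, and P. Richtárik. LoCoDL: Communication-efficient distributed learning with local training and compression. *ICLR*, 2025.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optimization*, 2019.
- E. Gorbunov, F. Hanzely, and P. Richtárik. A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent. *AISTATS*, 2020.
- Y. He, X. Huang, and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? *NeurIPS*, 2023.
- K. Huang and S. Pu. CEDAS: A compressed decentralized stochastic gradient method with improved convergence. arXiv:2301.05872, 2023.
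- D. Kovalev, A. Koloskova, M. Jaggi, P. Richtárik, and S. U. Stich. A linearly convergent algorithm for decentralized optimization: Sending less bits for free! *AISTATS*, 2021.
- Y. Li, X. Liu, J. Tang, M. Yan, and K. Yuan. Decentralized composite optimization with compression. arXiv:2108.04448, 2021.
- Z. Li, W. Shi, and M. Yan. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. *IEEE Trans. Signal Processing*, 2019.
- X. Liu, Y. Li, R. Wang, J. Tang, and M. Yan. Linear convergent decentralized optimization with compression. *ICLR*, 2021.
- K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.
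- A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optimization*, 2017.
- G. Qu and N. Li. On the exponential stability of primal-dual gradient dynamics. *IEEE Control Systems Letters*, 2019.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- J. C. Willems and G. L. Blankenship. Frequency domain stability criteria for stochastic systems. *IEEE Trans. Automatic Control*, 1971.
- J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM J. Optimization*, 2020.
- J. Zhang, K. You, and L. Xie. Innovation compression for communication-efficient distributed optimization with linear convergence. arXiv:2105.06697, 2021.
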